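# DIMENSIONALITY AND PATIENCE:

Claude

*Autonomous unpublished manuscript*

## A sharp threshold for learning from summarized beliefs

### Abstract

An agent learns a $d$-dimensional state by Bayes' rule, but at dates $T_1<T_2<\cdots$ she replaces her posterior by the product of its marginals. Loh and Phelan showed that doing so every period can leave her permanently wrong, and suggested that waiting would help. We determine how long she must wait. If $T_{k+1}/T_k\to r$, she learns the truth in every identified model if and only if $r\ge d$. We extend this to an exact criterion for irregular schedules and for richer memories, with $d$ replaced by a constant defined through linear programming. The constant is not monotone in memory. With $d\geq 3$ binary attributes, it is at least $2^{d-1}$ for an agent who also remembers all pairwise correlations. Of two agents with the same prior, data and schedule, the one who remembers less can be the only one who is sure to learn.

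**Keywords:** Learning, marginal beliefs, disagreement, bounded memory, maximum entropy, assumed density filtering.

**JEL classification:** C11, D83, D84.

## 1 Introduction

Conclusions often outlast the evidence behind them. A committee weighs a body of evidence as a whole and then leaves its successor a list of findings, one for each question. The successor starts from the list, which does not say how the findings depended on one another. In this paper we ask how often such a handover can take place before the truth is put out of reach.

Loh and Phelan (2017, 2019) study the case in which it takes place every period. In their leading example, an agent pulls $d$ arms of unknown quality and sees only the total payoff. She keeps one belief per arm and multiplies these beliefs whenever she needs a joint distribution. She can become certain of a false state, and two such agents can disagree forever about the same data. In Section 3.3 of the 2017 version, the authors suggest informally that "patient" agents, who evaluate several signals together, are less exposed to this failure. We ask how much patience removes the failure, and whether a better memory reduces the patience required.

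We find that (i) the sample must grow by a factor of $d$ from one summary to the next, and (ii) remembering correlations can raise this factor exponentially. Batches of fixed or polynomially growing size therefore do not guarantee learning. With three attributes, even doubling the sample between summaries does not. With ten binary attributes, the critical factor is 10 for an agent who keeps marginals and at least 512 for one who keeps all two-way tables.

The mechanism is repeated counting. Suppose the agent is wrong about all $d$ attributes, with log odds $x$ against the truth on each. Multiplying marginals gives log odds $dx$ against the true state. A batch of $m$ signals lowers this to roughly $dx-\kappa m$, for some $\kappa>0$. If the truth is now the only serious rival to her view, each of the $d$ marginals records that entire amount. At the next multiplication she treats these $d$ records of one judgment as independent. Each summary thus multiplies her conviction by $d$, and the evidence has to keep up.

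Section 2 sets out the model, gives the exact criterion for consistency, and evaluates it for particular memories and signal structures. Section 3 discusses scope and implications, and Section 4 concludes. Proofs are in the Appendix.

### Related Literature

The closest work is Loh and Phelan (2017, 2019). They give sufficient conditions on the signals for consistency, and a Kullback–Leibler condition under which a false state attracts nearby beliefs. Their results apply to batches of a fixed size by treating a batch as one signal. We allow batches to vary, obtain a necessary and sufficient condition, and cover memories richer than marginals. Our counterexamples build on their observation that nearly equivalent states cause trouble.

In machine learning, alternating Bayes' rule with moment matching is called assumed density filtering (Opper, 1998; Minka, 2001). Boyen and Koller (1998) bound its error when the hidden state mixes over time, which a fixed state does not. Manoel et al. (2017) study the effect of batch size in high-dimensional random models. Lee, Choi, and Chae (2025) consider Gaussian variational approximations under smooth, concave log-likelihoods. There, batches that are polynomial in the dimension and polylogarithmic in the sample size recover the full posterior. We place no shape restriction on the likelihood and find that geometric growth is needed. We know of no earlier sharp threshold for this problem.

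Lemma 1 concerns maximum entropy distributions near the boundary. Straszak and Vishnoi (2019) bound the parameters of approximate solutions by polyhedral arguments, and Boniface, Devriendt, and Hoşten (2024) compute orders of vanishing of fitted probabilities in log-linear models. Our lemma is in the same spirit and isolates the exact worst-case exponent. Among other borrowed ideas, powers of belief ratios serve as supermartingales in Frick, Iijima, and Ishii (2023), and Cover (1969) uses growing blocks of observations to overcome a memory constraint.

## 2 Main Model

We attach one number, $\pi$, to the agent's schedule and another, $\gamma$, to her memory. Propositions 1 and 2 together show that she learns in every identified model if and only if $\pi\ge\gamma$.

### 2.1 Setup

The state space $\Theta=\prod_{i=1}^d\Theta_i$ is finite, with $|\Theta_i|\ge2$ and $N=|\Theta|$. A *model* is a family $(f_\theta)_{\theta\in\Theta}$ of strictly positive densities with respect to a common measure, with finite Kullback–Leibler divergences between them. It is *identified* if different states give different distributions. Signals $y_1,y_2,\dots$ are drawn independently from $f_{\theta^*}$, where $\theta^*$ is the true state. Write $D(\theta)=D_{\mathrm{KL}}(f_{\theta^*}\|f_\theta)$.

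A *memory* is a linear space $V$ of functions on $\Theta$ that contains every function of a single coordinate. To summarize a belief $p$, the agent retains the expectations $\langle p,v\rangle=\sum_\theta p(\theta)v(\theta)$ for $v\in V$ and adopts the distribution of maximum entropy with those expectations.

Let $\mathcal E$ be the set of strictly positive distributions $W$ with $\log W\in V$. For each strictly positive $p$ there is exactly one $\Pi p\in\mathcal E$ such that
$$\langle \Pi p,v\rangle=\langle p,v\rangle\quad\text{for all }v\in V,$$
and it is the entropy maximizer (Birch, 1963; Csiszár, 1975). The *marginal memory* consists of the functions $\sum_i v_i(\theta_i)$. For it, $\Pi p$ is the product of the marginals of $p$, as in Loh and Phelan.

A *schedule* is a deterministic sequence of integers $0=T_0<T_1<\cdots$ with batch sizes $m_k=T_k-T_{k-1}\ge2$. Starting from a prior $W_0\in\mathcal E$, beliefs evolve by
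$$L_k(\theta)=\prod_{T_{k-1}<n\le T_k}f_\theta(y_n),\qquad P_k(\theta)=\frac{W_{k-1}(\theta)L_k(\theta)}{\langle W_{k-1},L_k\rangle},\qquad W_k=\Pi P_k .$$

### 2.2 Measuring Patience and Memory

The *patience* of a schedule is
$$\pi=\inf\Big\{\limsup_k\frac{x_{k+1}}{x_k}\ :\ x_k>0,\quad x_{k+1}-x_k\le m_{k+1},\quad \liminf_k\frac{x_k}{T_k}>0\Big\}.\tag{1}$$
This is the growth factor of the sample after irregularities have been smoothed by leaving out observations, subject to keeping a positive fraction of them. Comparing roots with ratios, and taking $x_k=T_k+1$, gives
$$\limsup_k T_k^{1/k}\le\pi\le\limsup_k T_{k+1}/T_k.\tag{2}$$
In particular, $\pi=r$ whenever $T_{k+1}/T_k\to r$.

Call $S\subset\Theta$ *determining* if the only function in $V$ that vanishes on $S$ is zero. The *amplification* of the memory is
$$\gamma=\max\big\{v(\theta)\ :\ \theta\in\Theta,\ v\in V,\ v\ge0,\ \{v\le1\}\text{ is determining}\big\}.\tag{3}$$
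The admissible $v$ form a finite union of compact polytopes, one for each determining set, so the maximum exists. Constants show that $\gamma\ge1$. The first lemma explains the name: $\gamma$ is the largest factor by which a summary can magnify the logarithm of a small probability.

**Lemma 1.** *There is an $\eta>0$ such that $(\Pi p)(\theta)\ge(\eta\,p(\theta))^\gamma$ for all strictly positive $p$ and all $\theta$. Unless $V$ contains every function on $\Theta$, we have $\gamma>1$, and no smaller exponent has this property.*

### 2.3 Results on Consistency

#### Consistent Learning

The positive result uses no monotonicity conditions on the signals, and it includes the boundary case $\pi=\gamma$.

**Proposition 1** (Consistency). *If $\pi\ge\gamma$, then $W_k(\theta^*)\to1$ almost surely, for every identified model, every true state and every prior.*

The proof first shows that beliefs close to the truth are likely to converge to it. If beliefs instead stayed away forever, the agent's resistance to the truth would supply a sequence in (1) with growth factor below $\gamma$.

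#### Inconsistent Learning

Below the threshold, learning can fail with only three possible signals, and no choice of prior protects the agent.

**Proposition 2** (Inconsistency). *If $\pi<\gamma$, there are a true state and an identified model with three possible signals such that:*

1. *from every prior, $W_k(\theta^*)\to0$ with positive probability;*
2. *for every $\alpha<1$, this probability exceeds $\alpha$ on a nonempty open subset of $\mathcal E$.*

*The second statement also holds in all sufficiently nearby models.*

**Corollary 1** (Disagreement). *In that model, for every $\alpha<1$ there are two nonempty open sets of priors with the following property. If two agents start in these respective sets and see the same signals, then with probability above $\alpha$ the first has $W_k(\theta^*)\to1$ and the second has $W_k(\theta^*)\to0$.*

### 2.4 The Threshold for Marginal Tables

Let $\mathcal C$ be a family of subsets covering $\{1,\dots,d\}$, none contained in another. An agent who keeps the joint table of $\theta_C$ for each $C\in\mathcal C$ has the memory consisting of the functions $\sum_C v_C(\theta_C)$. The family is *decomposable* if it can be ordered so that each set after the first meets the union of its predecessors inside a single predecessor. Partitions and the edge sets of trees are examples.

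For $\Theta=\{0,1\}^d$, write $\gamma_j(d)$ for the amplification when all $j$-way tables are kept.

**Proposition 3.**

1. *For every $\mathcal C$ we have $\gamma\ge|\mathcal C|$, with equality if $\mathcal C$ is decomposable.*
2. *For $d\ge3$ we have $\gamma_{d-1}(d)=2^{d-1}$ and $\gamma_2(d)\ge2^{d-1}$. More generally,*
$$\gamma_j(d)\ge\max\{2^j,\,2^{d-j+1}\}>d\qquad\text{for }2\le j\le d-1 .$$

Combining this with Propositions 1 and 2 answers both of our questions.

**Corollary 2** (The threshold is the dimension). *With the marginal memory, learning is almost sure for every identified model, true state and prior if and only if $\pi\ge d$.*

**Corollary 3** (More memory can hurt). *Let $\Theta=\{0,1\}^d$ with $d\ge3$, and let $d\le\pi<2^{d-1}$. There are an identified model and a true state for which, starting from the uniform prior, the agent who keeps marginals learns almost surely, while the agent who keeps all two-way tables has $W_k(\theta^*)\to0$ with positive probability.*

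For an illustration, take three suspects. The agent believes that exactly one is guilty, each being equally likely, except that she gives a small probability $\delta$ to a conspiracy of all three. Her two-way tables record probability $\delta$ that any given pair is guilty. Maximum entropy explains these tables by giving probability about $\delta$ to each of four other scenarios: the three in which just one pair is guilty, and the one in which nobody is. The conspiracy is left with about $27\delta^4$. The exponent is $\gamma_2(3)=4$, whereas multiplying three marginals never takes a probability $\delta$ below $\delta^3$.

### 2.5 Marginal Beliefs in a Given Model

A particular model may need less patience than the worst one. For the marginal memory we can say how much. Given a state $t$ and $\rho\ge1$, consider the following linear system in functions $c_i:\Theta_i\to[0,\infty)$ with $c_i(t_i)=0$:
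$$\sum_i c_i(\theta_i)+(\rho-1)\big(D(\theta)-D(t)\big)\ \ge\ \rho\max_i c_i(\theta_i)\qquad\text{for all }\theta.\tag{4}$$
Here $c_i(a)$ stands for the log odds against the value $a$, per signal observed. The system says that these odds survive when the sample grows by the factor $\rho$. Let $r^*(t)$ be the supremum of the $\rho$ for which it is solvable. Call $t$ *locally attracting* if $\Pr(W_k(t)\to1)$ tends to one as $W_0(t)\to1$.

**Proposition 4.** *Take the marginal memory, let $T_{k+1}/T_k\to r\in(1,\infty)$, and suppose the numbers $D(\theta)$ are distinct.*

1. *Almost surely $W_k(t)\to1$ for some random state $t$ with $r\le r^*(t)$. This state has smaller $D$ than every other state that differs from it in at most $r$ coordinates.*
2. *Every state $t$ with $r<r^*(t)$ is locally attracting.*

Thus an agent with patience $r$ eventually makes any improvement that requires changing at most $r$ opinions at once. The proposition also shows that the threshold $d$ is already sharp within the bandit example of Loh and Phelan.

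**Corollary 4.** *Take the marginal memory and let $T_{k+1}/T_k\to r\in(1,\infty)$.*

1. *In a $2\times2$ model with distinct $D(\theta)$, let $t$ be the state opposite to the truth, and let $\underline D$ be the smaller divergence of the other two false states. Learning is almost sure if $r>2-D(t)/\underline D$, and $t$ is locally attracting if $r<2-D(t)/\underline D$.*
2. *If $r<d$, there is an identified model with $d$ independent Bernoulli arms, two possible success probabilities per arm, and only the total observed, in which the state that is wrong about every arm is locally attracting.*

### 2.6 Choosing When to Summarize

So far the dates have been fixed in advance. Suppose instead that the agent uses a sequential test in the manner of Wald (1947). She ends a batch as soon as some state has both

- (a) a likelihood, on this batch alone, at least $4N$ times that of every other state, and
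- (b) posterior probability at least $1-1/(16d)$.

**Proposition 5.** *Under this rule, for every memory, identified model, true state and prior, almost surely $W_k(\theta^*)\to1$ and $\limsup_k T_k/k<\infty$.*

## 3 Discussion and Implications

### 3.1 Discussion

The agent is fully Bayesian within a batch, so the constraint is on what passes between batches. This suits successive committees, or a procedure that periodically compresses its posterior and discards its data.

The comparison in Corollary 3 concerns guarantees across models. A richer memory may still help in a given model, and batching below the threshold may still lower the probability of error. We have not determined $\gamma_j(d)$ exactly for $2\le j\le d-2$, and Proposition 4 does not say whether $t$ attracts when $r=r^*(t)$.

### 3.2 Memory and Reporting

The results give three ways to protect learning. First, an organization can summarize rarely. By (2), marginals are safe if at most $\log_d n$ summaries occur in the first $n$ periods for all large $n$, however they are spaced. Second, it can keep a few joint tables on disjoint groups of questions, which lowers the threshold to the number of groups. Keeping every pairwise table has the opposite effect. Third, it can give up fixed reporting dates. If a summary is made only when the new evidence by itself supports the overall conclusion, batches of bounded average length suffice.

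## 4 Conclusion

Each summary can magnify an agent's conviction against the truth by a factor that depends only on what she remembers. On a fixed schedule, she is sure to learn in every identified model exactly when her patience is at least that factor. For marginal beliefs the factor is the dimension of the state. For pairwise beliefs about binary attributes it is at least exponential in the dimension.

# Appendices

## A Proofs

For $S\subset\Theta$, let $\mathcal Q_S=\{v\in V: v\ge0,\ v\le1\text{ on }S\}$. We begin with a lower bound and an upper bound for distributions in $\mathcal E$.

**Lemma 2.** *There are an $\eta>0$ and, for each $\theta$, a finite set $\mathcal L_\theta\subset V$ of nonnegative functions equal to one at $\theta$, including the constant $1$, such that $\mu_\theta(p)=\min_{\ell\in\mathcal L_\theta}\langle p,\ell\rangle$ satisfies*
$$W(\theta)\ge(\eta\,\mu_\theta(W))^\gamma\qquad\text{for all }W\in\mathcal E.\tag{5}$$
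*Moreover, $p(\theta)\le\mu_\theta(p)=\mu_\theta(\Pi p)\le1$ for every strictly positive $p$.*

*Proof.* For each $S\subset\Theta$ for which some nonnegative $\ell\in V$ vanishes on $S$ and has $\ell(\theta)=1$, put one such function in $\mathcal L_\theta$. For $S=\emptyset$ choose the constant. The last assertion is then immediate. Let $K_0$ bound all the chosen functions and set $\eta=1/(2K_0N)$.

Given $W\in\mathcal E$, define $\lambda>0$ by $e^{-\lambda}=\eta\mu_\theta(W)$, and let $S=\{W\ge e^{-\lambda}\}$. If a function had been chosen for this $S$, we would have $\mu_\theta(W)\le K_0Ne^{-\lambda}=\mu_\theta(W)/2$, which is impossible. Hence no recession direction of $\mathcal Q_S$ increases $v(\theta)$.

Since $\mathcal Q_S$ contains no line, $v(\theta)$ attains its maximum over $\mathcal Q_S$ at a vertex $v^*$. The constraints that bind at a vertex have full rank, so $\{v^*\in\{0,1\}\}$ is determining, and $v^*(\theta)\le\gamma$. Finally, $-\lambda^{-1}\log W\in\mathcal Q_S$, so $-\log W(\theta)\le\gamma\lambda$. ∎

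**Lemma 3.** *Suppose $\gamma>1$, and let $v$ and the state $s$ attain the maximum in (3). Then $Z=\{v=0\}$ is nonempty, and*
$$W(s)\le W(Z^c)^\gamma\,\big(\min_{z\in Z}W(z)\big)^{-(\gamma-1)}\qquad\text{for all }W\in\mathcal E.\tag{6}$$

*Proof.* Let $S=\{v\le1\}$. Every $u\in\mathcal Q_S$ is admissible in (3), so $v$ maximizes $u(s)$ over $\mathcal Q_S$. By linear programming duality and complementary slackness, there are $\alpha_\theta,\beta_z\ge0$ with
$$u(s)=\sum_{\theta:\,v(\theta)=1}\alpha_\theta u(\theta)-\sum_{z\in Z}\beta_z u(z)\qquad\text{for all }u\in V.$$
Taking $u=v$ gives $\sum\alpha_\theta=\gamma$. Taking $u=1$ gives $\sum\beta_z=\gamma-1>0$. Taking $u=\log W$ gives (6). ∎

*Proof of Lemma 1.* The inequality follows from Lemma 2.

Suppose $V$ is a proper subspace. Choose a nonzero vector $\nu$ orthogonal to $V$ and a state $t$ with $\nu(t)\ne0$. Let $p$ put mass $1-\delta$ on $t$ and spread the rest uniformly over $\Theta$, and let $W=\Pi p$. Since $\Pi$ preserves marginals, $W(\theta)\le\delta$ for $\theta\neq t$, and $W(t)\to1$ as $\delta\to0$. If $\gamma=1$, we also have $W\ge\eta\delta/N$. Using $\sum_\theta\nu(\theta)=0$, we get
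$$0=\sum_\theta\nu(\theta)\log W(\theta)=\nu(t)\log(1/\delta)+O(1),$$
a contradiction. So $\gamma>1$.

Now take $v,s,Z$ from Lemma 3. Let $p$ put mass $\delta$ on $s$, spread another $\delta$ uniformly over $\Theta$, and spread the rest uniformly over $Z$. Then $\langle\Pi p,v\rangle=O(\delta)$, so $(\Pi p)(Z^c)=O(\delta)$. By Lemma 2, $\min_Z\Pi p$ stays bounded away from zero. Thus (6) gives $(\Pi p)(s)=O(\delta^\gamma)$, while $p(s)\ge\delta$. ∎

In what follows, $\mathcal F_k$ is generated by the first $k$ batches. Put
$$b(y)=\max_{\theta,\theta'}\log\frac{f_\theta(y)}{f_{\theta'}(y)},\qquad \Lambda_k=\sum_{n\le T_k}b(y_n).$$
The mean $\bar b$ of $b(y)$ is finite because the divergences are. By the strong law of large numbers, almost surely
$$\Lambda_k=\bar bT_k+o(T_k),\qquad \log\frac{L_k(\theta)}{L_k(\theta')}=-m_k\big(D(\theta)-D(\theta')\big)+o(T_k).\tag{7}$$

*Proof of Proposition 1.* If $\gamma=1$, then $\Pi$ is the identity by Lemma 1, and the claim is ordinary Bayesian consistency. Assume $\gamma>1$.

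Let $H(\theta)$ be the number of coordinates in which $\theta$ differs from $\theta^*$. Since $H\in V$,
$$h_k:=\langle W_k,H\rangle=\langle P_k,H\rangle,\qquad 1-W_k(\theta^*)\le h_k\le d\,(1-P_k(\theta^*)).$$

*Step 1: almost surely, $\liminf h_k=0$ implies $h_k\to0$.* No mixture $\sum_{\theta\ne\theta^*}\lambda_\theta f_\theta^{\otimes2}$ equals $f_{\theta^*}^{\otimes2}$. Otherwise, writing $F_\theta$ for the law of one signal, every event $A$ would satisfy
$$\sum_\theta\lambda_\theta F_\theta(A)=F_{\theta^*}(A),\qquad \sum_\theta\lambda_\theta F_\theta(A)^2=F_{\theta^*}(A)^2.$$
This forces $F_\theta=F_{\theta^*}$ whenever $\lambda_\theta>0$, contrary to identification.

By compactness there is therefore a $\varrho\in(0,1)$ such that $\int(g\,f_{\theta^*}^{\otimes2})^{1/2}\le\varrho$ for every such mixture $g$. The same bound holds for mixtures of $m$-fold products with $m\ge2$, by Cauchy–Schwarz in the last $m-2$ coordinates.

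When $h_k<1$, Bayes' rule gives
$$h_{k+1}\le\frac{h_k}{1-h_k}\sum_{\theta\ne\theta^*}\frac{W_k(\theta)H(\theta)}{h_k}\,\frac{L_{k+1}(\theta)}{L_{k+1}(\theta^*)}.\tag{8}$$
The weights in the sum add to one. Hence $\mathbb E[\sqrt{h_{k+1}}\mid\mathcal F_k]\le\sqrt{\varrho\,h_k}$ whenever $h_k\le1-\varrho$.

So the process $(\varrho^{-j/2}\sqrt{h_{k+j}})_{j\ge0}$, stopped when $h$ first exceeds $1-\varrho$, is a nonnegative supermartingale. It is almost surely bounded, so $h\to0$ if it is never stopped. The maximal inequality gives
$$\Pr(h_j\to0\mid\mathcal F_k)\ge1-\sqrt{h_k/(1-\varrho)}.\tag{9}$$
By Lévy's zero–one law, the left side converges to the indicator of $\{h_j\to0\}$, which proves the step. We have not yet used $\pi\geq\gamma$.

*Step 2: $\liminf h_k=0$ on every path satisfying (7).* Suppose not. Let $X_k=-\log\mu_{\theta^*}(W_k)\ge0$ and $2\kappa=\min_{\theta\ne\theta^*}D(\theta)>0$. Since $P_{k+1}\ge e^{-(\Lambda_{k+1}-\Lambda_k)}W_k$ pointwise,
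$$X_{k+1}\le X_k+\Lambda_{k+1}-\Lambda_k.\tag{10}$$
Also,
$$\frac{1-P_{k+1}(\theta^*)}{P_{k+1}(\theta^*)}\le\frac1{W_k(\theta^*)}\max_{\theta\ne\theta^*}\frac{L_{k+1}(\theta)}{L_{k+1}(\theta^*)}.$$
The numerator on the left is at least $h_{k+1}/d$, which is bounded away from zero by supposition. Since $X_{k+1}\le-\log P_{k+1}(\theta^*)$, (5) and (7) yield
$$X_{k+1}\le\gamma X_k-2\kappa m_{k+1}+o(T_{k+1}).\tag{11}$$

Define
$$Y_k=X_k-\Lambda_k+(\bar b+\kappa)T_k=X_k+\kappa T_k+o(T_k).$$
Then $\liminf Y_k/T_k\ge\kappa$. By (10), $Y_{k+1}-Y_k\le(\bar b+\kappa)m_{k+1}$, so $Y_k\le CT_k$ for some $C$ and all $k\ge1$. By (11), for some $c>0$ and all large $k$,
$$\begin{aligned}Y_{k+1}&\le\gamma Y_k-(\gamma-1)\kappa T_k-\kappa m_{k+1}+o(T_{k+1})\\&\le\gamma Y_k-cT_{k+1}\le(\gamma-c/C)\,Y_k.\end{aligned}$$
After making finitely many initial terms constant, $x_k=Y_k/(\bar b+\kappa)$ is admissible in (1). This gives $\pi<\gamma$, a contradiction. ∎

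*Proof of Proposition 2.* Since $\pi\ge1$, we have $\gamma>1$. Take $v,s,Z$ from Lemma 3 and let $\theta^*=s$. Choose $K$ so that $\ell\le Kv$ on $Z^c$ for every $\ell\in\bigcup_{z\in Z}\mathcal L_z$. In particular $Kv\ge1$ on $Z^c$, so $p(Z^c)\le K\langle p,v\rangle$ for every distribution $p$. Write $a_k=\langle W_k,v\rangle$.

Fix $r\in(\pi,\gamma)$. Adding a large constant to a suitable sequence in (1), we obtain $\delta>0$ and positive numbers $x_k$ with
$$x_{k+1}\le x_k+m_{k+1},\qquad x_{k+1}\le rx_k,\qquad x_k\ge\delta T_k\qquad(k\ge0).\tag{12}$$
Set $\varepsilon=\min\{1,\ \delta/4,\ (\gamma/r-1)\delta/(3\gamma^2)\}$.

*Step 1: the model.* Define
$$\zeta(y)=\log\frac{\min_{z\in Z}f_z(y)}{\max_{\theta\notin Z\cup\{s\}}f_\theta(y)}.$$
We require
$$\frac{f_\theta(y)}{f_z(y)}<e^\varepsilon\quad\text{for all }y,\ \theta\in Z\cup\{s\},\ z\in Z,\qquad\text{and}\qquad\bar\zeta:=\mathbb E\,\zeta(y)>3.\tag{13}$$
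Take positive distributions $g,g'$ on two signals with $D_{\mathrm{KL}}(g\|g')>3$. Choose distinct $f_\theta$, close to $g$ on $Z\cup\{s\}$ and close to $g'$ elsewhere. Then (13) holds.

Now add a third signal $*$ with probability $\xi e^{-2Kv(\theta)}$ in state $\theta$, and scale the other two probabilities down proportionally. For small $\xi>0$ the model is still identified and satisfies (13). Both properties are open conditions.

Let $R_n=\sum_{i\le n}(\bar\zeta-\zeta(y_i))$. For $A>0$ and $j\ge0$, define the event
$$G_{A,j}=\big\{|R_n-R_{T_j}|\le A+\varepsilon(n-T_j)\text{ for all }n\ge T_j\big\}.$$
It is independent of $\mathcal F_j$. Its probability does not depend on $j$ and tends to one as $A\to\infty$.

*Step 2: a trap.* We claim that for every $A$ and $w\in(0,1]$ there is a $B$, independent of $j$, with the following property. If
$$\min_ZW_j\ge w\qquad\text{and}\qquad a_j\le e^{-x_j-B},\tag{14}$$
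then on $G_{A,j}$, for all $k\ge j$,
$$a_k\le e^{U_k-x_k-B},\qquad \min_{z\in Z}\mu_z(W_k)\ge we^{-3\varepsilon T_k},\tag{15}$$
where $U_k=R_{T_k}-R_{T_j}$.

On that event $|U_k|\le A+\varepsilon T_k$. Take $B$ large enough that $Ke^{A-B}\le(1-e^{-\varepsilon})w$. Since $x_k\ge4\varepsilon T_k$, the first inequality in (15) then implies
$$Ka_k\le(1-e^{-\varepsilon})\,we^{-3\varepsilon T_k}.\tag{16}$$

We prove (15) by induction. The case $k=j$ follows from (14). Assume (15) at $k$, and write $m=m_{k+1}$. By (16), $W_k(Z)\ge e^{-\varepsilon}$, so $\langle W_k,L_{k+1}\rangle\ge e^{-\varepsilon}\min_ZL_{k+1}$. Separating $s$ from the other states outside $Z$ and using (13), we get
$$a_{k+1}=\langle P_{k+1},v\rangle\le a_k\,e^{\varepsilon-3m+U_{k+1}-U_k}+\gamma\,W_k(s)\,e^{\varepsilon+\varepsilon m}.$$

Let $\tau=e^{U_{k+1}-x_{k+1}-B}$. By (12) and (15), the first term is at most $\tau e^{\varepsilon-2m}\le\tau/2$. For the second term, (5), (6) and (15) give
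$$W_k(s)\le\big(Ke^{U_k-x_k-B}\big)^\gamma\,\big(\eta we^{-3\varepsilon T_k}\big)^{-\gamma(\gamma-1)}.$$
The second term divided by $\tau$ is therefore at most
$$C\exp\Big(-(\gamma-1)B+x_{k+1}-\gamma x_k+\big[2+\gamma+3\gamma(\gamma-1)\big]\varepsilon T_{k+1}\Big),$$
where $C$ does not depend on $j$, $k$ or $B$. The square bracket is at most $3\gamma^2$, and (12) gives $x_{k+1}-\gamma x_k\le-(\gamma/r-1)\delta T_{k+1}$. By the choice of $\varepsilon$, the display is at most $Ce^{-(\gamma-1)B}$. Fixing $B$ large enough makes this at most $1/2$. Hence $a_{k+1}\le\tau$.

Now (16) holds at $k+1$, so $P_{k+1}(Z)\ge e^{-\varepsilon}$. By (13), $P_{k+1}\ge e^{-\varepsilon-\varepsilon m}W_k$ on $Z$. For $z\in Z$ and $\ell\in\mathcal L_z$, it follows that
$$\langle W_{k+1},\ell\rangle\ge e^{-\varepsilon-\varepsilon m}\big(\langle W_k,\ell\rangle-Ka_k\big)\ge we^{-2\varepsilon-\varepsilon m-3\varepsilon T_k}\ge we^{-3\varepsilon T_{k+1}}.$$
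This completes the induction. In particular $W_k(s)\le Ka_k\to0$.

*Step 3: entering the trap.* For part 2, take $j=0$, $w=1/(2N)$, and $A$ with $\Pr(G_{A,0})>\alpha$. For large $\lambda$, the prior proportional to $e^{-\lambda v}$ satisfies (14) strictly, and so do all nearby priors. This argument uses only (13), so it applies to nearby models.

For part 1, take any $W_0$. Set $w=\min_ZW_0$ and choose $A$ with $\Pr(G_{A,0})>0$. With positive probability the first $T_j$ signals all equal $*$. The posteriors then stay in $\mathcal E$, so $W_j$ is proportional to $W_0e^{-2KT_jv}$. Thus $\min_ZW_j\ge w$ and $a_j\le\gamma e^{-2T_j}/w$. Since $x_j\le x_0+T_j$, condition (14) holds for large $j$. The event $G_{A,j}$ is independent of these signals, which finishes the proof. ∎

*Proof of Corollary 1.* Apply (9) at $k=0$ to the first agent, with a prior near the one proportional to $e^{-\lambda H}$ for large $\lambda$. Apply part 2 of Proposition 2 to the second agent. Both failure probabilities can be made arbitrarily small. ∎

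*Proof of Proposition 3.* For part 1, fix states $s,t$ that differ in every coordinate. Let $S$ consist of the states $\sigma$ for which $\{i:\sigma_i\ne t_i\}$ lies in some $C\in\mathcal C$. The functions
$$\phi_\sigma(\theta)=\prod_{i:\,\sigma_i\ne t_i}\mathbf 1\{\theta_i=\sigma_i\},\qquad\sigma\in S,$$
span $V$. Their matrix of values on $S$ is triangular with unit diagonal when $S$ is ordered by distance from $t$. So $S$ is determining. The function $v=\sum_C\mathbf 1\{\theta_C=s_C\}$ is at most one on $S$, because no member of $\mathcal C$ contains another. Hence $\gamma\ge v(s)=|\mathcal C|$.

If $\mathcal C$ is decomposable, $(\Pi p)(\theta)$ equals the product of the marginal probabilities $p(\theta_C)$, divided by a product of marginal probabilities on the overlaps (Lauritzen, 1996, Chapter 4). It is thus at least $p(\theta)^{|\mathcal C|}$, and Lemma 1 gives $\gamma\le|\mathcal C|$.

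For part 2, $V$ is the space of multilinear polynomials of degree at most $j$. Write $|\theta|=\sum_i\theta_i$.

*The case $j=d-1$.* Here $V=\{u:\sum_\theta(-1)^{|\theta|}u(\theta)=0\}$, and a set is determining exactly when it omits at most one state. If $v$ is admissible and $v(s)>1$, then $v\le 1$ elsewhere. So $v(s)$ is at most $2^{d-1}$, the number of states of the opposite parity. Equality holds when $v$ is one on those states and zero on the remaining states other than $s$.

*The case $j=2$.* Write a quadratic as
$$v=v(\mathbf 0)-\sum_i\alpha_i\theta_i+Q(\theta),\qquad Q(\theta)=\sum_{i<i'}J_{ii'}\theta_i\theta_{i'}.$$
Call $v$ *good* if $\min v=0$, the set $\{v\le1\}$ is determining, all $J_{ii'}\ge0$, and neither $\mathbf 0$ nor $\mathbf 1$ has a neighbor at which $v$ is larger. With $e_i$ the unit vectors, set
$$A_0=\sum_i\big(v(\mathbf 0)-v(e_i)\big),\qquad A_1=\sum_i\big(v(\mathbf 1)-v(\mathbf 1-e_i)\big).$$
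Then $A_0+A_1=2Q(\mathbf 1)$. Replacing $\theta$ by $\mathbf 1-\theta$ preserves goodness and $Q$, and it swaps $A_0$ with $A_1$. So for a good $v$ we may assume $A_0\ge A_1$.

Add a binary variable $\omega$ and define
$$v'(\theta,\omega)=(1-\omega)v(\theta)+\omega Q(\theta).$$
We check that $v'$ is good.

- It is a nonnegative quadratic with minimum zero, and its new pair coefficients are $\alpha_i\ge0$.
- Suppose a quadratic $u_0(\theta)+\omega u_1(\theta)$ vanishes on $\{v'\le1\}$. Then $u_0=0$. The affine function $u_1$ vanishes at $\mathbf 0$ and at each $e_i$, so $u_1=0$.
- The condition at the all-zero state holds because $Q(\mathbf 0)=0$.
- The condition at the all-one state holds because $Q$ is nondecreasing and $v(\mathbf 1)-Q(\mathbf 1)=v(\mathbf 0)-A_0\le\min v=0$.

The function $v'$ takes the value $Q(\mathbf 1)$, and its quadratic part satisfies $Q'(\mathbf 1)=Q(\mathbf 1)+A_0\ge2Q(\mathbf 1)$.

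The function $(|\theta|-1)^2$ is good, since $\{|\theta|\le2\}$ is determining. It gives $\gamma_2(d)\ge(d-1)^2\ge2^{d-1}$ for $d=3,4,5$. For $d=4$ it has $Q(\mathbf 1)=12$ and $\max\{A_0,A_1\}=20$, so its extension has $Q'(\mathbf 1)=32$. By induction, for each $d\ge5$ there is a good function of $d$ variables with $Q(\mathbf 1)\ge2^d$. Its extension shows that $\gamma_2(d+1)\ge2^d$.

*General $j$.* Suppose $v$ is admissible in (3) for degree $j$. Writing polynomials as $u_0+\omega u_1$ shows that, with one more variable, $v(\theta)$ is admissible for degree $j$ and $\omega v(\theta)$ is admissible for degree $j+1$. Hence
$$\gamma_j(d)\ge\gamma_j(j+1)=2^j,\qquad \gamma_j(d)\ge\gamma_2(d-j+2)\ge2^{d-j+1}.$$
The larger bound is at least $2^{(d+1)/2}>d$. ∎

*Proof of Proposition 4.* Here $m_k$ grows geometrically and is of the same order as $T_k$. Write $W_k^i$ for the $i$th marginal of $W_k$. Given $t$, set
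$$c_i^k(a)=\frac1{T_k}\log\frac{W_k^i(t_i)}{W_k^i(a)}.$$
The first $k$ batches change each marginal log odds by at most $\Lambda_k$, so these sequences are almost surely bounded.

*Part 1.* For $\theta\ne\theta'$, the variable $\log(f_\theta(y)/f_{\theta'}(y))$ is not almost surely constant. A sum of $m$ independent copies of a nonconstant variable lies in any given unit interval with probability at most $C/\sqrt m$ (Rogozin, 1961). Conditioning on $\mathcal F_{k-1}$ therefore gives
$$\Pr\big(|\log(P_k(\theta)/P_k(\theta'))|\le m_k^{1/4}\big)=O(m_k^{-1/4}).$$
This is summable. By the Borel–Cantelli lemma, the most likely state $t_k$ under $P_k$ satisfies $P_k(t_k)\to1$, and hence $W_k(t_k)\to1$.

By (7), for large $k$ every state with $D(\theta)>D(t_k)$ has both smaller $W_k$ and smaller $L_{k+1}$ than $t_k$. So $D(t_k)$ is eventually nonincreasing, and $t_k$ is eventually equal to some $t$.

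For every $\theta$ and $i$, since $W^i_{k+1}(\theta_i)\ge P_{k+1}(\theta)$,
$$T_{k+1}c_i^{k+1}(\theta_i)\le-\log P_{k+1}(\theta)=T_k\sum_{i'}c_{i'}^k(\theta_{i'})+m_{k+1}\big(D(\theta)-D(t)\big)+o(T_k).$$
Divide by $T_k$. It follows that $c_i=\limsup_kc_i^k\ge0$ solves (4) with $\rho=r$, so $r\le r^*(t)$.

If $D(\theta)<D(t)$ and $\theta$ differs from $t$ in $j$ coordinates, (4) gives $j\max_ic_i(\theta_i)>r\max_ic_i(\theta_i)$. Hence $j>r$.

*Part 2.* Let $c$ solve (4) for some $\rho>r$. For $\theta\ne t$, write
$$M=\max_ic_i(\theta_i),\qquad E=\sum_ic_i(\theta_i)-M,\qquad\Delta=D(\theta)-D(t).$$
Then (4) reads
$$E\ge(\rho-1)(M-\Delta).\tag{17}$$
Let $\lambda=(r-1)/(\rho-1)<1$. If $M>0$, (17) gives $\lambda E>(r-1)(\lambda M-\Delta)$. If $M=0$, it gives $\Delta\ge0$, so $\Delta>0$ and the same strict inequality holds.

Thus $\lambda c$ solves (4) at $r$ strictly for every $\theta\ne t$. After a small perturbation we have a strict solution, again called $c$, with $c_i(a)>0$ for all $a\ne t_i$. This used only that no other state has the same divergence as $t$.

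Suppose $c_i^k\ge c_i$ for all $i$. Then for $a\ne t_i$,
$$\frac{W^i_{k+1}(a)}{W^i_{k+1}(t_i)}\le\sum_{\theta:\,\theta_i=a}\exp\Big(-T_k\sum_{i'}c_{i'}(\theta_{i'})\Big)\frac{L_{k+1}(\theta)}{L_{k+1}(t)}.$$
The right side does not depend on the prior. By (7) and strictness, almost surely it is at most $e^{-T_{k+1}c_i(a)}$ for all large $k$. Given $\varepsilon>0$, choose $j\ge1$ so that this holds for all $k\ge j$, $i$ and $a\neq t_i$ with probability at least $1-\varepsilon$.

The law of $\Lambda_j$ does not depend on the prior either. So if $W_0(t)$ is close enough to one, $c_i^j\ge c_i$ for all $i$ with probability at least $1-\varepsilon$. On both events together, induction gives $c_i^k\ge c_i$ for all $k\ge j$. Hence $W_k(t)\to1$. ∎

*Proof of Corollary 4.* For part 1, Proposition 4 excludes the two neighbors of the truth as limits. For $t$, let $c_1,c_2$ be the two unknowns in (4), and let $D_i$ be the divergence of the state that differs from $t$ only in coordinate $i$. For $\rho>1$, (17) becomes
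$$c_i\le D_i-D(t)\quad(i=1,2),\qquad \min\{c_1,c_2\}\ge(\rho-1)\big(\max\{c_1,c_2\}+D(t)\big).$$
If there is a nonnegative solution, then $c_1=c_2=\underline D-D(t)$ is one. This happens exactly when $\rho\le2-D(t)/\underline D$. Now apply Proposition 4.

For part 2, take distinct $p_1,\dots,p_d\in(0,1)$, with indices modulo $d$. Arm $i$ has true success probability $p_i$, and its alternative value is $p_{i+1}+\varepsilon$. The law of the total determines the multiset of success probabilities through the roots of its generating polynomial. For small $\varepsilon>0$ all $2d$ values differ, so the model is identified.

At $\varepsilon=0$, switching a set $I$ of arms preserves the multiset exactly when $I+1=I$, that is, when no arm or every arm is switched. Let $t$ switch every arm. As $\varepsilon\to0$ we have $D(t)\to0$, while $D(\theta)-D(t)\ge c$ for some fixed $c>0$ and all $\theta\notin\{t,\theta^*\}$.

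Set $c_i(\theta_i^*)=c$ for all $i$. Then (17) holds at every $\theta\neq\theta^*$. At $\theta^*$ it reads $(d-1)c\ge(\rho-1)(c+D(t))$, which holds for any fixed $\rho\in(r,d)$ once $\varepsilon$ is small. No other state has divergence $D(t)$, so the proof of part 2 of Proposition 4 applies. ∎

*Proof of Proposition 5.* Say that a state *wins* a batch if it ends that batch. Every batch ends almost surely, because the truth eventually satisfies both (a) and (b). Within a batch, likelihood ratios against the truth are nonnegative martingales. So each false state ever satisfies (a) with probability at most $1/(4N)$, and the truth wins with conditional probability at least $3/4$. After such a win, $h\le1/16$.

Suppose $h_k\le1/16$. The posterior odds against the truth form a martingale starting at or below $2h_k$, and they must exceed one for a false state to win. This has probability at most $2h_k$. If the truth wins instead, (8) and (a) give $h_{k+1}\le h_k/2$.

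From any history, the truth therefore wins all later batches with probability at least $\frac34(1-\frac14)$. By Lévy's zero–one law it almost surely wins all but finitely many, and $h_k\to0$.

Let $\tau_k$ be the time after $T_{k-1}$ that the truth needs to satisfy (a). Since $\mathbb E\sqrt{f_\theta/f_{\theta^*}}<1$ for $\theta\ne\theta^*$, Markov's inequality gives $\tau_k$ a conditional geometric tail bound, uniformly in $k$. The adapted variables $\min\{\tau_k,m_k\}$ thus have uniformly bounded conditional second moments. By the strong law for martingales, their averages are almost surely bounded. Once $W_{k-1}(\theta^*)\ge1-1/(16d)$, condition (a) for the truth implies (b), so $m_k\le\tau_k$. Hence $\limsup_kT_k/k<\infty$. ∎
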